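# Nonparametric Identification of Noisy Wiener Cascades of Unknown Length

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study a cascade of an unknown number of Wiener systems, preceded by a static nonlinearity and driven by a white input. Each stage has its own white Gaussian internal noise of unknown positive variance, and only the two ends of the cascade are observed. The linear subsystems are stable and have memory. The characteristics are Borel functions of polynomial growth and need be neither continuous nor invertible. We exclude periodic characteristics, affine ones between two linear subsystems, and discrete signals entering a linear subsystem. We prove that the input-output distribution then determines the number of stages and, up to rescaling of inner signals, every impulse response and every characteristic outside its flat parts. Flat parts are determined as well for the last two characteristics and within the class of continuous ones. The first characteristic is determined on the range of the input. The output may be binary. Without internal noise the statement is false. For Gaussian input, exponentially stable dynamics, and characteristics made of finitely many smooth monotone pieces, a strongly consistent algorithm is given.**

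*Keywords*— **System identification, nonparametric identification, block oriented system, Wiener system, identifiability, entire functions.**

## I. Introduction

The block oriented approach represents a process as a series of linear dynamic and nonlinear memoryless subsystems. Disturbances enter between the subsystems, while measurements are taken at the two ends. The approach presupposes that such measurements tell us what the subsystems are. This paper examines that presupposition for a cascade of any length.

Greblicki [8] treated one stage, i.e., a linear subsystem, additive Gaussian noise, and a Borel characteristic. He pointed out that the cascade structure leaves some constants undetermined. For Gaussian input, he estimated a multiple of the impulse response and the invertible part of the characteristic. Song and Chen [16] handled the internal noise with the Weierstrass transform and obtained consistency for polynomial characteristics. Parametric models with internal noise have been fitted by maximum likelihood, see [10], [18]. Nonparametric methods for systems of two or three blocks can be found in [9], [12].

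Less is known about longer structures. Boyd and Chua [4], [5] proved uniqueness, up to scaling and delays, for a noise-free nonlinearity placed between two linear subsystems, and extended it to other systems with one nonlinearity. Smith and Rugh [15] considered noise-free cascades with integer power nonlinearities. Fefferman [7] and Vlačić and Bölcskei [17] recovered deep static networks, without noise and with a known activation function. The nonlinear networks of [1] are excited at every node. In statistics, noise in front of an unknown function is called Berkson error, and the nonparametric result of Schennach [14] uses an additional measured variable. Deep stochastic cascades are fitted in practice [2], but we know of no published uniqueness theorem for them with unknown nonparametric characteristics.

We prove such a theorem under the restrictions listed in the abstract and stated precisely in Section II. Theorem 4.1 shows that, apart from a reservation about flat parts, gains and offsets of the inner signals are the only ambiguity, however long the cascade is. Neither the length nor the orders need be known. The linear subsystems may be nonrational and nonminimum phase, and the input need not be Gaussian. Saturations, dead zones, rectifiers, and squarers are admitted anywhere, and the last element may be a relay. Theorem 5.1 gives a strongly consistent algorithm on a subclass.

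Our method is to drive the cascade with a *complex* input. Gaussian noise makes the output distribution an entire function of the input values. Its growth in imaginary directions reveals the first linear subsystem, whatever follows it. The same growth prevents this function from factoring through a nonlinear change of an input value, and that determines the characteristic in front. The stages can thus be removed one at a time. Analytic continuation is also the tool of [7] and [17], where the poles of the known activation are tracked. Here the functions have no poles and the characteristics need not be continuous.

## II. Identification Problem

The system has $L\ge1$ stages and an integer delay $D\ge0$. For $t\in\mathbb Z$ and $l=1,\dots,L$,

$$X^0_t=m_0(U_t),\qquad V^l_t=\sum_{j\ge0}k^l_jX^{l-1}_{t-j}+Z^l_t,\qquad X^l_t=m_l(V^l_t),\qquad Y_t=X^L_{t-D}. \tag{2.1}$$

The $U_t$ are independent and identically distributed, with all moments finite. The $Z^l_t$ are independent standard normal variables, independent of the input. Unknown positive noise variances reduce to this case by rescaling $V^l$. Only $(U_t,Y_t)$ is observed.

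Let
$$N_l=\{v:\ P\{X^l_0=m_l(v)\}=0\}$$
be the *nonflat part* of $m_l$. For $l\ge1$, it consists of the points whose level sets have Lebesgue measure zero. "Almost every" (a.e.) refers to Lebesgue measure for $l\geq1$ and to the input distribution for $l=0$. A random variable is *discrete* if it is concentrated on a countable set. We assume the following.

- **(A1)** For each $l$, $\sum_j|k^l_j|<\infty$, $k^l_0\ne0$, and $k^l_j\ne0$ for some $j\ge1$.
- **(A2)** Each $m_l$ is Borel and $|m_l(v)|\le C(1+|v|)^C$.
- **(A3)** $m_0(U_0)$ is not discrete.
- **(A4)** For $0<l<L$, $m_l$ is not a.e. affine, and there is no $a>0$ such that $m_l(v-a)=m_l(v)=m_l(v+a)$ for a.e. $v\in N_l$.
- **(A5)** There is no $a>0$ such that $m_L(v+a)=m_L(v)$ a.e.

The condition $k^l_0\neq0$ means only that all delays have been collected in $D$. By (A4), $N_l$ has positive measure for $0<l<L$. By (A5), $m_L$ is not a.e. constant. Both $m_0$ and $m_L$ may be the identity. Hence (2.1) includes Wiener, Hammerstein, and Hammerstein-Wiener systems, as well as Wiener-Hammerstein systems with both process and output noise.

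Inner signals can be rescaled without any effect on the observations. Take $\varepsilon_l=\pm1$, $\alpha_l\ne0$, and real $\beta_l$, with $\varepsilon_0=\alpha_L=1$ and $\beta_L=0$. Suppose that a second system, marked with primes, has the same $L$ and $D$ and satisfies

$$\alpha_{l-1}k'^{\,l}=\varepsilon_lk^l,\qquad l=1,\dots,L, \tag{2.2}$$

$$m'_l(\varepsilon_lv+c_l)=\alpha_lm_l(v)+\beta_l,\qquad l=0,\dots,L, \tag{2.3}$$

where $c_0=0$ and $c_l=\beta_{l-1}\sum_jk'^{\,l}_j$. Then the two systems have the same input-output distribution. Our problem is to prove the converse.

## III. Identification of a Single Stage

A *chain* is the part of a system satisfying (A1)–(A5) that leads from one of the signals $X^l$ to $Y$. The chain starting at $X^L$ is a pure delay and is called *empty*. For a nonempty chain, $k$, $Z$, and $m$ refer to its first stage, and $Kx=k*x$. Its *remainder*, marked with $+$, is the chain left when that stage is removed.

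A *test function* $\varphi$ is a real continuous function of finitely many outputs with $|\varphi|\le1$. Let $\Phi_T$ be the set of those involving only times $t\le T$. Denote by $H_\varphi(x)$ the mean of $\varphi(Y)$ when the chain is driven by a deterministic sequence $x$. Series that fail to converge absolutely are set to zero.

A random sequence $X$ is *regular* if it is independent of the noises of the chain and $\sup_{t\le T}E|X_t|^q<\infty$ for all $T$ and $q\geq1$. For such an input, all inner signals obey bounds of the same kind and all series converge absolutely almost surely (a.s.).

Let $\mathcal S$ be the space of real sequences vanishing for all sufficiently negative $t$, and let $\mathcal S_{\mathbb C}$ be its complex version. Since $k_0\ne0$, $K$ is a bijection of $\mathcal S$. We write $e_t$ for the unit impulse at $t$, and $x^\circ$ for $x$ with $x_0$ replaced by zero. Characteristics act on sequences coordinatewise.

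For a nonempty chain, put
$$G_\varphi(v)=H^+_\varphi(m(v)),\qquad F_\varphi(w)=EG_\varphi(w+Z),$$
so that $H_\varphi(x)=F_\varphi(Kx)$. For $\varphi\in\Phi_T$, these functions depend only on coordinates $t\le T$. Shifting finitely many Gaussian variables gives, for $\omega\in\mathcal S$,

$$F_\varphi(w+\omega)=E\Big\{G_\varphi(w+Z)\exp\sum_{t\le T}\big(\omega_tZ_t-\omega_t^2/2\big)\Big\}. \tag{3.1}$$

We use (3.1) as a definition for $\omega\in\mathcal S_{\mathbb C}$. Then $F_\varphi$ and $H_\varphi$ are entire in any finite set of coordinates. For real $w$ and $\eta\in\mathcal S$,

$$|F_\varphi(w+i\eta)|\le\exp\Big(\tfrac12\sum_{t\le T}\eta_t^2\Big). \tag{3.2}$$

Thus, in each single coordinate, they belong to the class $\mathcal E$ of entire functions satisfying $|f(z)|\le C\exp(C(\operatorname{Im}z)^2)$ for some $C$.

### A. The linear subsystem

For $\xi\in\mathcal S$, define

$$\tau(\xi)=\sup_T\ \limsup_{r\to\infty}\ \frac2{r^2}\log\sup\big\{|H_\varphi(x+ir\xi)|:\ x\in\mathcal S,\ \varphi\in\Phi_T\big\}.$$

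This quantity is determined by the values of the $H_\varphi$ on $\mathcal S$. It is nonnegative (take $\varphi=1$) and shift invariant, and $\tau(c\xi)=c^2\tau(\xi)$ for real $c\neq0$. By (3.2), the right inequality in

$$\sup_t\,(K\xi)_t^2\ \le\ \tau(\xi)\ \le\ \sum_t(K\xi)_t^2 \tag{3.3}$$

always holds. We call the chain *sharp* if the left one holds for all $\xi\in\mathcal S$.

*Lemma 3.1:* If two sharp chains satisfy $H_\varphi=H'_\varphi$ on $\mathcal S$ for all $\varphi$, then $k'=\pm k$.

*Proof:* Let $a_j$ be the coefficients of the formal power series $\sum k_jz^j/\sum k'_jz^j$. Since $\tau=\tau'$, applying (3.3) with $\xi=K'^{-1}\eta$ gives
$$\Big(\sum_ja_j\eta_{-j}\Big)^2\le\sum_t\eta_t^2$$
for every finitely supported $\eta$. Hence $\sum a_j^2\le1$. The same holds for the reciprocal series, whose constant term is $1/a_0$. Therefore $a_0=\pm1$ and all other $a_j$ vanish. ∎

### B. The nonlinear subsystem

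Let $\Gamma$ be the set of $(y,\tilde y)\in\mathbb C^2$ such that
$$H_\varphi(x^\circ+ye_0)=H_\varphi(x^\circ+\tilde ye_0)\quad\text{for all }\varphi\text{ and all }x\in\mathcal S.$$
These are the pairs of input values that the chain cannot tell apart. We call a nonempty chain *separating* if $\Gamma$ has at most countably many points off the diagonal. Likewise, a family $h=(h_\theta)$ of entire functions is *almost injective* if $h(y)=h(\tilde y)$ holds for at most countably many pairs with $y\ne\tilde y$.

*Lemma 3.2:* Consider two separating chains. Let $X,X'$ be regular sequences such that the pairs $(X_t,X'_t)$ are independent and no $X_t$ or $X'_t$ is discrete. Suppose that $H_\varphi(X)=H'_\varphi(X')$ a.s. for every $\varphi$. Then:

(a) The support of $(X_t,X'_t)$ lies in the union of a real line $y'=\alpha_ty+\beta_t$, $\alpha_t\ne0$, and a countable set. That set can be omitted if $\Gamma$ is the diagonal.

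(b) If $\alpha_t,\beta_t$ are bounded for $t\le0$, then $H_\varphi(x)=H'_\varphi(\alpha x+\beta)$ for all $\varphi$ and $x\in\mathcal S$.

*Proof:* By shift invariance, take $t=0$. Let $\theta=(\varphi,\psi)$, where $\psi$ is a bounded Borel function of the pairs at nonzero times. Define the entire functions
$$h_\theta(y)=E\{\psi H_\varphi(X^\circ+ye_0)\},\qquad h'_\theta(y')=E\{\psi H'_\varphi(X'^\circ+y'e_0)\}.$$
By independence, $h_\theta(X_0)=h'_\theta(X'_0)$ a.s. The support of $(X_0,X_0')$ therefore lies in the closed set $\{h(y)=h'(y')\}$.

If $h(y)=h(\tilde y)$, then $H_\varphi(X^\circ+ye_0)=H_\varphi(X^\circ+\tilde ye_0)$ a.s. for every $\varphi$, and Lemma A.2 gives $(y,\tilde y)\in\Gamma$. Hence $h$ is almost injective, and so is $h'$. By Lemma B.2(b), $h=h'\circ g$ with $g$ affine and nonconstant, and the closed set is the graph of $g$ together with a countable set.

The graph contains uncountably many points of the support, so the coefficients of $g$ are real. Moreover, $h(y)=h'(y')$ implies $(y,g^{-1}(y'))\in\Gamma$, which gives $y'=g(y)$ when $\Gamma$ is the diagonal. This proves (a). Part (b) follows from Lemma A.2. ∎

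## IV. Uniqueness of the Cascade

We now show that every nonempty chain is sharp and separating. The induction runs from the output towards the input and needs a third property. A *period* of a chain is a nonzero $b\in\mathcal S$ such that $H_\varphi(x+b)=H_\varphi(x)$ for all $\varphi$ and $x\in\mathcal S$.

*Lemma 4.1:* A chain is sharp if it has one stage or if its remainder is separating.

*Proof:* Suppose that it is not sharp. After shifting and scaling, we have $\eta=K\xi$ with $\eta_0=1$ and $\tau(\xi)<\rho<1$. Fix $\varphi\in\Phi_T$ with $T\ge0$. Since $K\mathcal S=\mathcal S$, there is a constant $C$ such that

$$|F_\varphi(w+ir\eta)|\le Ce^{\rho r^2/2},\qquad w\in\mathcal S,\ r\in\mathbb R. \tag{4.1}$$

The set $J=\{t\le T:t\ne0,\ \eta_t\ne0\}$ is finite. Choose $\lambda>0$ so large that $\rho_1=\rho+\lambda^{-1}\sum_J\eta_t^2<1$. Let $\Xi$ be independent of the noises, have independent $N(0,\lambda)$ coordinates on $J$, and vanish elsewhere. For $w\in\mathcal S$, put
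$$p(z)=EF_\varphi(w^\circ+\Xi+ze_0).$$

At $z=u+ir$, move the contour of integration in each $\Xi_t$, $t\in J$, to $\mathbb R+ir\eta_t$. This is permitted by (3.2), and it multiplies the modulus of the Gaussian density by $\exp(r^2\sum_J\eta_t^2/2\lambda)$. Thus (4.1) yields
$$|p(u+ir)|\le Ce^{\rho_1r^2/2}.$$

For real $u$, we have $p(u)=Eh_\theta(m(u+Z_0))$, where $\theta=(\varphi,w)$ and
$$h_\theta(y)=EH^+_\varphi\big(m(w+\Xi+Z)^\circ+ye_0\big).$$
By Lemma B.1(b), for every $\theta$ there is $f_\theta\in\mathcal E$ with

$$h_\theta(m(v))=f_\theta(v)\quad\text{for a.e. }v. \tag{4.2}$$

If the chain has one stage, take $\varphi=\varphi_0(Y_D)$, so that $h_\theta=\varphi_0$. Since $m$ is not a.e. constant, $\varphi_0$ can be chosen so that $\varphi_0\circ m$ vanishes on a set of positive measure but not a.e. This contradicts (4.2).

Now let the remainder be separating. By (3.2), $h_\theta\in\mathcal E$. Suppose that $h(y)=h(\tilde y)$. For each $\varphi$, varying $w$ and applying Lemma B.1(a) gives
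$$H^+_\varphi(X^\circ+ye_0)=H^+_\varphi(X^\circ+\tilde ye_0)\quad\text{a.s.},\qquad X=m(\Xi+Z).$$
By Lemma A.2, $(y,\tilde y)\in\Gamma^+$. Hence $h$ is almost injective.

By (4.2), the support of $(Z_0,m(Z_0))$ lies in $\{(v,y):f(v)=h(y)\}$, and $m(Z_0)$ is not discrete. Lemma B.2(b) provides an entire $g$ such that $f=h\circ g$ and $m=g$ a.e. Thus $g$ is real on $\mathbb R$ and, by (A4), not affine. Lemma B.3(a) now shows that every $h_\theta$ is constant, which contradicts almost injectivity. ∎

*Lemma 4.2:* A chain has no period if it has one stage, or if its remainder is separating and has no period.

*Proof:* Let $b$ be a period and put $a=Kb\ne0$. Then $F_\varphi(w+a)=F_\varphi(w)$ on $\mathcal S$. By Lemma B.1(a),
$$H^+_\varphi(m(Z))=H^+_\varphi(m(Z+a))\quad\text{a.s.}$$
For one stage, this gives $m(Z_t)=m(Z_t+a_t)$ a.s. for all $t$, contrary to (A5).

Otherwise, apply Lemma 3.2 to the pairs $(m(Z_t),m(Z_t+a_t))$. Where $a_t=0$, the line is the diagonal. Let $a_t\neq0$, and let $N$ be the nonflat part of $m$. On $N$, the function $m$ avoids any given countable set a.e. Hence, for a.e. $v$, if $v$ or $v+a_t$ is in $N$, then both are, and
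$$m(v+a_t)=\alpha_tm(v)+\beta_t .$$

For a.e. $v\in N$, this relation can be iterated in both directions. If $|\alpha_t|\ne1$, then $m(v)$ differs a.e. on $N$ from the fixed point of the affine map, and $m$ grows exponentially in one direction. This violates (A2). If $\alpha_t=-1$, or if $\alpha_t=1$ and $\beta_t=0$, then (A4) fails with $2|a_t|$ in the role of $a$.

Therefore every $\alpha_t$ equals one, and $\beta_t\ne0$ exactly when $a_t\ne0$. By Lemma 3.2(b), $\beta$ is a period of the remainder, a contradiction. ∎

The memory of the linear subsystem enters in the next lemma.

*Lemma 4.3:* A sharp chain with no period is separating.

*Proof:* Consider the family of all functions $z\mapsto H_\varphi(\zeta^\circ+ze_0)$ with $\zeta\in\mathcal S_{\mathbb C}$. They belong to $\mathcal E$. By analytic continuation, the set of pairs at which all of them agree is $\Gamma$, which is invariant under complex conjugation.

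The functions have no common real period $c\ne0$, since $ce_0$ would be a period of the chain. In particular, they are not all constant. They have no common nonreal period either, since a function in $\mathcal E$ with such a period is bounded, hence constant.

Suppose that the chain is not separating. By Lemma B.2(a), all these functions have the form $R\circ g$ with $R$ entire and one nonaffine entire $g$, real on $\mathbb R$.

Choose $j\ge1$ with $k_j\ne0$ and put $\xi=K^{-1}e_j$. Then $\xi_0=0$. Take $\delta$ with $\delta k_j<0$, so small that
$$\|K(\xi+s\delta e_0)\|_2^2=1+2s\delta k_j+s^2\delta^2\|k\|_2^2\le1,\qquad0\le s\le3 .$$
By (3.2), for all $\varphi$, $x\in\mathcal S$, and $0\le s\le 3$,
$$|H_\varphi(x+ir\xi+irs\delta e_0)|\le e^{r^2/2}.$$
Lemma B.3(b), applied in the coordinate at time zero, gives the same bound for $s=-1$ and all large $r$, uniformly in $\varphi$ and $x$. Hence $\tau(\xi-\delta e_0)\le1$. Sharpness at time $j$, however, gives
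$$\tau(\xi-\delta e_0)\ge(1-\delta k_j)^2>1 .$$
The contradiction proves the lemma. ∎

By induction on the number of stages, every nonempty chain is sharp, has no period, and is separating. Together with Section III, this gives the main result.

*Theorem 4.1:* Let two systems satisfy (A1)–(A5) and have the same distribution of the process $\{(U_t,Y_t)\}$. Then $L'=L$, $D'=D$, and there are constants as in Section II such that (2.2) holds and:

(i) for every $l<L$, (2.3) holds a.e. on $N_l$;

(ii) for $l=L-1$ and $l=L$, (2.3) holds a.e.;

(iii) if $m_l$ and $m'_l$ are continuous and $l\ge1$, (2.3) holds everywhere. For $l=0$, the same is true on the support of $U_0$, provided that this support is an interval.

*Proof:* Say that we are at level $l$ if we have independent, identically distributed pairs $(X_t,X'_t)$ such that

$$H_\varphi(X)=H'_\varphi(X')\quad\text{a.s., for all }\varphi, \tag{4.3}$$

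where $H$ and $H'$ belong to the chains following $m_l$ and $m'_l$. We start at level zero with $X=m_0(U)$ and $X'=m'_0(U)$, since both sides then equal $E\{\varphi(Y)\mid U\}$.

Suppose that we are at level $l$ and both chains are nonempty. The variables in the pairs are not discrete, by (A3) for $l=0$ and by (A4) for the pairs constructed below. Lemma 3.2 gives constants $\alpha_l,\beta_l$, independent of $t$, such that $H_\varphi(x)=H'_\varphi(\alpha_lx+\beta_l)$ on $\mathcal S$.

The right side belongs to the chain whose first stage has impulse response $\alpha_lk'^{\,l+1}$ and characteristic $m'_{l+1}(\cdot+c_{l+1})$. This chain also satisfies our assumptions. Lemma 3.1 yields $\alpha_lk'^{\,l+1}=\varepsilon_{l+1}k^{l+1}$. Since $Z$ is symmetric,
$$EG_\varphi(w+Z)=EG'_\varphi\big(\varepsilon_{l+1}(w+Z)+c_{l+1}\big),\qquad w\in\mathcal S.$$
By Lemma B.1(a), we are at level $l+1$ with the pairs
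$$\big(m_{l+1}(Z_t),\ m'_{l+1}(\varepsilon_{l+1}Z_t+c_{l+1})\big).$$

Continue until one chain is empty. For it, $H_{\varphi^2}=(H_\varphi)^2$. For a nonempty chain and $\varphi=\tanh Y_0$, this equality fails at every input, because its last characteristic is nonconstant and acts on a variable with a positive density. Hence both chains are empty and $L'=L$. Now (4.3) reads $X_{t-D}=X'_{t-D'}$ a.s. The pairs are independent and $X_t$ is not constant, so $D'=D$ and $X=X'$. This proves (2.2) and (ii) for $l=L$, hence also (iii) for $l=L$.

For $l<L$, the pairs lie a.s. on a line or in a countable set, and $m_l$ avoids any countable set a.e. on $N_l$. This proves (i). Under the conditions of (iii), the point $(m_l(v),m'_l(\varepsilon_lv+c_l))$ is in the support of the pair for every $v$ in question. The difference of the two sides of (2.3) is then a continuous function on an interval with countable range. It is therefore constant, and zero by (i).

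For (ii) with $l=L-1$, it suffices by Lemma 3.2(a) to show that $\Gamma$ is the diagonal for a one-stage chain. Let $p\in\mathcal E$ be the continuation of $E\tanh m(u+Z_0)$, and let $k_j\ne0$, $j\ge1$. Taking $\varphi=\tanh Y_D$ and $x=se_{-j}$, we see that $(y,\tilde y)\in\Gamma$ implies
$$p(k_0y+k_js)=p(k_0\tilde y+k_js),\qquad s\in\mathbb R.$$
If $y\ne\tilde y$, then $p$ is periodic. A nonreal period makes it constant, so it has a real period in any case. By Lemma B.1(a), $m$ is a.e. periodic, contrary to (A5). ∎

## V. Identification Algorithm and Its Convergence

In this section the input is standard normal. For $\nu=1,2,\dots$, let $\mathcal C_\nu$ be the class of systems (2.1) with the following properties.

1. $L,D\le\nu$, $|k^l_j|\le\nu e^{-j/\nu}$, $|k^l_0|\ge1/\nu$, and $\sum_{j\ge1}|k^l_j|\ge1/\nu$.
2. For all $r>0$, the sum of $|m_l(0)|$ and the variation of $m_l$ on $[-r,r]$ is at most $\nu(1+r)^\nu$. Moreover, $m_l$ is monotone on $[\nu,\infty)$.
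3. For $l<L$, there is an open interval of length $1/\nu$ in $[-\nu,\nu]$ on which the difference quotients of $m_l$ are all at least $1/\nu$, or all at most $-1/\nu$.
4. In $L^1[-\nu,\nu]$, the distance of $m_l$ from the affine functions, $0<l<L$, and that of $m_L$ from the constants, are at least $1/\nu$.

These systems satisfy (A1)–(A5). Indeed, property 3 makes $N_l$ nonnull. If $m_l$ were periodic on $N_l$, monotonicity would force it to equal $m_l(v)$ on a half-line for some $v\in N_l$, which is impossible. Similarly, a periodic $m_L$ would be a.e. constant.

The classes increase with $\nu$. Their union contains every system satisfying (A1)–(A5) whose impulse responses decay exponentially and whose characteristics consist of finitely many monotone $C^1$ pieces, with jumps allowed. The algorithm does not need to know $\nu$.

We say that systems converge if $L$ and $D$ are eventually constant, the impulse responses converge in $\ell^1$, and the characteristics converge in $L^1$ on bounded intervals. By Helly's selection theorem, each $\mathcal C_\nu$ is compact.

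List the sines and cosines of all rational linear forms in finitely many $U_t,Y_t$, $t\ge0$, as $g_1,g_2,\dots$. By inserting zero functions, arrange that $g_p$ involves only times $0,\dots,p-1$ and has Lipschitz constant at most $p$ in each argument. From observations at times $1,\dots,2n$, compute
$$\hat g_p=\frac1n\sum_{t=1}^ng_p(U_t,Y_t,\dots,U_{t+p-1},Y_{t+p-1}),\qquad p\le n.$$
For a candidate system $S$, put
$$Q_n(S)=\sum_{p=1}^n2^{-p}\,|\hat g_p-E_Sg_p|.$$
This function is continuous on $\mathcal C_\nu$ by Lemma A.1. Let $\hat\nu$ be the least $\nu\le n$ with $\min_{\mathcal C_\nu}Q_n\le n^{-1/8}$, or $n$ if there is none. The estimate $\hat S_n$ is a minimizer of $Q_n$ over $\mathcal C_{\hat\nu}$.

*Theorem 5.1:* Let the input be standard normal and let the true system $S_0$ belong to some $\mathcal C_\nu$. Then, almost surely, $\hat S_n$ eventually stays in one compact class, and each of its limit points is related to $S_0$ as in Theorem 4.1. In particular, almost surely, $\hat L=L$ and $\hat D=D$ for all large $n$, and
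$$\hat k^l/\hat k^l_0\to k^l/k^l_0\quad\text{in }\ell^1,\qquad l=1,\dots,L.$$

*Proof:* Lemma A.3 and Minkowski's inequality give $EQ_n^2(S_0)\le C/n$. Thus
$$P\{Q_{s^2}(S_0)>s^{-1/4}/2\}\le4Cs^{-3/2},$$
which is summable over integers $s$. For $s^2\le n<(s+1)^2$, boundedness of the $g_p$ gives $|Q_n(S_0)-Q_{s^2}(S_0)|=O(1/s)$. Hence, almost surely, $Q_n(S_0)\le n^{-1/8}$ for all large $n$.

Consequently, $Q_n$ converges uniformly to
$$Q(S)=\sum_{p\geq1}2^{-p}|E_{S_0}g_p-E_Sg_p|,$$
which vanishes exactly when $S$ and $S_0$ have the same input-output distribution. Let $\nu_0$ be the least index for which $\mathcal C_{\nu_0}$ contains a zero of $Q$. At that zero, $Q_n$ equals $Q_n(S_0)$. On the earlier classes, $Q$ is bounded away from zero by compactness. Therefore $\hat\nu=\nu_0$ for large $n$, and every limit point of $\hat S_n$ is a zero of $Q$ in $\mathcal C_{\nu_0}$. Theorem 4.1 applies to it. ∎

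## VI. Examples

Theorem 4.1 fails without internal noise. Let $z$ denote the unit delay, let the input be Gaussian, and let $m_0$ be the saturation onto $[0,1]$. Take two stages with transfer functions $1+z$ and $1+z^2$, both with characteristic $(v-1)_+$. If all noises are zero, then
$$Y_t=\big(X^0_t+X^0_{t-1}+X^0_{t-2}+X^0_{t-3}-3\big)_+ .$$
The same output results when the two filters are interchanged. It also results from a single stage with transfer function $1+z+z^2+z^3$ and characteristic $(v-3)_+$. No noise-free experiment reveals even the length of this cascade. With internal noises of any positive variances, the three systems are distinguishable by Theorem 4.1.

None of the four structural exclusions can simply be dropped.

- *No memory.* If $L=1$, $k^1=e_0$, and $m_1(v)=v^2$, then $m_0$ and $|m_0|$ give the same distribution.
- *An affine inner characteristic.* If $m_l(v)=v$ with $0<l<L$, an all-pass factor can be moved from $k^{l+1}$ to $k^l$, since it preserves the distribution of $Z^l$.
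- *A periodic characteristic.* If the first stage has transfer function $1+z$ and $m_1=\cos$, any bounded Borel function with values in $2\pi\mathbb Z$ can be added to $m_0$.
- *A discrete inner signal.* If $m_{L-1}$ takes only the values $\pm1$, the last filter is $1+z$, and $m_L$ is an indicator, the observations depend on $m_L$ only through three numbers.

## VII. Discussion

In [8], a Gaussian input makes the regression of the input on the inner signal linear. Nothing similar is available in a long cascade, where later stages receive dependent, non-Gaussian signals of restricted range. We have used the Gaussian distribution of the noise instead. It extends the response of each chain from a small set of input values to the whole complex plane. This is also why even characteristics, for which the correlation constant of [8] vanishes, cause no difficulty.

Three limitations remain. First, the proof needs white Gaussian noise in every stage. Second, for $l\le L-2$ and discontinuous characteristics, it leaves open the values taken on flat parts. Ambiguity there would require an isolated off-diagonal point of $\Gamma$, and we do not know whether such points occur. Third, the algorithm of Section V is a global search, and we claim neither a convergence rate nor computational efficiency for it.

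## VIII. Conclusion

Under (A1)–(A5), measurements at the two ends of a noisy cascade determine its length and, up to gains and offsets, all its linear subsystems and the nonflat parts of all its characteristics. For the classes of Section V, they can be recovered from a single record. The internal noise, ordinarily an obstacle to identification, is what makes the decomposition unique in this generality.

## Appendix A. The Cascade

*Lemma A.1:* Let $X$ and $X^{(n)}$ be regular, with moment bounds uniform in $n$, and let $X^{(n)}_t\to X_t$ in probability for each $t$. Let them drive chains with a common length, delay, and noises. Suppose that the impulse responses converge in $\ell^1$, and that the characteristics have a common polynomial bound and converge in measure on bounded intervals. Then the outputs converge in probability at each time. In particular, for a fixed nonempty chain and $\zeta\in\mathcal S_{\mathbb C}$,
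$$EH_\varphi(X^{(n)}+\zeta)\to EH_\varphi(X+\zeta).$$

*Proof:* It suffices to treat one stage. Uniform regularity is preserved, by Minkowski's inequality and the polynomial bound. The inputs converge in $L^1$, so $V^{(n)}_t\to V_t$ in $L^1$ by dominated convergence in the series.

The variables $V_t^{(n)}$ are tight and have densities bounded by one. Hence $m^{(n)}(V^{(n)}_t)-m(V^{(n)}_t)\to0$ in probability. By Lusin's theorem, $m$ can be replaced by a continuous function at the cost of an arbitrarily small probability, uniformly in $n$. Thus $m(V^{(n)}_t)\to m(V_t)$ in probability.

Finally, by (3.1), $EH_\varphi(X+\zeta)$ is the mean of $\varphi(Y)$ times an integrable variable that does not depend on $X$. This gives the last assertion. ∎

*Lemma A.2:* Consider two nonempty chains. Let $X,X'$ be regular, with independent pairs $(X_t,X'_t)$ that vanish outside a set $A\subset\mathbb Z$. For $t\in A$, let the support of the pair contain uncountably many points of a line $y'=\alpha_ty+\beta_t$. Put $\alpha_t=\beta_t=0$ outside $A$, and let $\alpha_t,\beta_t$ be bounded for $t\le0$. If $\zeta,\zeta'\in\mathcal S_{\mathbb C}$ and $H_\varphi(X+\zeta)=H'_\varphi(X'+\zeta')$ a.s., then
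$$H_\varphi(x+\zeta)=H'_\varphi(\alpha x+\beta+\zeta')$$
for every $x\in\mathcal S$ vanishing outside $A$.

*Proof:* Fix a finite $I\subset A$. For almost every realization of the pairs outside $I$, both sides of the assumed identity are entire in the coordinates in $I$. By independence and continuity, they agree on the product of the supports. By the identity theorem, applied one coordinate at a time, they agree on the product of the lines. The identity therefore remains true a.s. when $(X_t,X'_t)$ is replaced by $(x_t,\alpha_tx_t+\beta_t)$ for $t\in I$. Take expectations, let $I$ increase to $A$, and apply Lemma A.1. ∎

*Lemma A.3:* For a system in $\mathcal C_\nu$ with standard normal input, $\operatorname{var}\hat g_p\le Cp/n$.

*Proof:* Let $Z$ be standard normal with density $\gamma$. For $w<w'$, property 2 gives

$$E|m(w+Z)-m(w'+Z)|\le\int_w^{w'}\!\!\int\gamma(y-s)\,|dm|(y)\,ds\le C(1+|w|+|w'|)^\nu|w-w'|. \tag{A.1}$$

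Replace all inputs and noises at negative times by independent copies, and mark the resulting signals with a tilde. We claim that $E|X^l_t-\tilde X^l_t|^2\le Ce^{-ct}$ for $t\ge0$ and some $c>0$. For $l=0$, the difference is zero. Exponential decay of $k^{l+1}$ carries a bound of this form to the output of the next linear subsystem. Then (A.1) and the Cauchy-Schwarz inequality give an exponential $L^1$ bound for $X^{l+1}_t-\tilde X^{l+1}_t$. Bounded third moments turn it into an $L^2$ bound.

The variables $U_t,\tilde Y_t$, $t\ge0$, are independent of the observations at negative times. Hence two summands of $\hat g_p$ whose windows are disjoint and separated by a gap $d$ have covariance at most $Cpe^{-cd}$ in absolute value. Each window overlaps fewer than $2p$ others. Summing the covariances proves the lemma. ∎

## Appendix B. General Results

Part (b) of the first lemma is a form of the classical inversion of the Weierstrass transform [11].

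*Lemma B.1:* (a) Let $V$ be a countable family of independent nondegenerate Gaussian variables and let $G$ be bounded and Borel. If $EG(w+V)=0$ for all finitely supported $w$, then $G(V)=0$ a.s.

(b) Let $f$ be bounded and Borel, let $Z$ be standard normal, and let $p$ be the entire continuation of $Ef(u+Z)$. If $|p(u+ir)|\le Ce^{\rho r^2/2}$ for all real $u,r$, with $0\le\rho<1$, then $f$ agrees a.e. with a member of $\mathcal E$.

*Proof:* (a) For finite $I$, the assumption says that $E\{G(V)\exp\sum_Iu_tV_t\}=0$ for all real $u$. Uniqueness of the Laplace transform gives $E\{G(V)\mid V_t,\ t\in I\}=0$. Martingale convergence completes the argument.

(b) Since $\rho<1$, the function $\tilde f(z)=Ep(z+iZ)$ is well defined and belongs to $\mathcal E$. For an independent copy $Z'$ of $Z$, rotation invariance and the mean value property give
$$E\tilde f(u+Z')=Ep(u+Z'+iZ)=p(u).$$
Apply (a) to $f-\tilde f$. ∎

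The construction in the next proof is that of the greatest common right factor of a family of entire functions, due to Eremenko and Rubel [6]. We give the version needed here.

*Lemma B.2:* Let $h=(h_\theta)$ be a family of entire functions, not all constant.

(a) Suppose that $\{(y,\tilde y):h(y)=h(\tilde y)\}$ is invariant under conjugation and that $h$ is not almost injective. Then either the $h_\theta$ have a common nonzero period, or $h_\theta=R_\theta\circ g$ with entire $R_\theta$ and one nonaffine entire $g$, real on $\mathbb R$.

(b) Let $h$ be almost injective and let $f=(f_\theta)$ be another family of entire functions. Suppose that $\Delta=\{(v,y):f(v)=h(y)\}$ has uncountably many distinct second coordinates. Then $f=h\circ g$ for a nonconstant entire $g$, and $\Delta$ is the union of the graph of $g$ and a countable set. If $f$ is also almost injective, then $g$ is affine.

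*Proof:* In (a), let $P=\mathbb C$ carry the family $h$. In (b), let $P$ be the disjoint union of two planes, carrying $f$ and $h$. Here $f$ is not constant, since the fibres of $h$ are countable. Let $B\subset P^2$ be the closed set of pairs at which all members of the family agree. Let $B_1$ be the set of its nonisolated points. Then $B_1$ is closed and $B\setminus B_1$ is countable.

*Local structure.* Let $(p,q)\in B_1$ and choose a member $F$ of the family that is nonconstant near $p$. It is also nonconstant near $q$. Otherwise, nearby points of $B$ would have first coordinate $p$, hence second coordinate $q$, and $(p,q)$ would be isolated.

In suitable local coordinates, $F-F(p)$ equals $t^n$ near $p$ and $s^{n'}$ near $q$. The curve $t^n=s^{n'}$ is a finite union of discs $u\mapsto(u^{n'},\omega u^n)$, $\omega^{n'}=1$. By the identity theorem, each disc, if small enough, either lies in $B$ or meets it only at the center. Thus $B$ is, near $(p,q)$, a nonempty union of such discs, and both projections of $B_1$ are open maps.

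*The quotient.* The relation $B_1$ is reflexive and symmetric. If $(p,q),(q,r)\in B_1$ and $p_n\to p$ with $p_n\ne p$, openness supplies $q_n\to q$ and $r_n\to r$ with $(p_n,q_n),(q_n,r_n)\in B$. Hence $(p,r)\in B_1$. So $B_1$ is an open equivalence relation with closed graph, and the quotient $\pi:P\to\mathcal R$ is an open map onto a Hausdorff space.

Near $(p,p)$, the set $B_1$ is a union of lines $\tilde t=\omega t$, where $\omega$ runs over a finite group of order $d$, say. We take $t^d$ as a chart on $\mathcal R$. Transition maps are continuous, and the discs above show that they are holomorphic off isolated points, hence everywhere. Thus $\mathcal R$ is a Riemann surface, $\pi$ is holomorphic, and all members of the family factor holomorphically through $\pi$.

The surface is connected. In (b), this is because the uncountable set $\Delta$ has a nonisolated point. It carries a nonconstant holomorphic function and receives a nonconstant holomorphic map from $\mathbb C$. By the uniformization theorem, it is $\mathbb C$ or $\mathbb C\setminus\{0\}$.

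*Part (b).* The map $\pi$ is injective on the plane carrying $h$, since one nonisolated off-diagonal pair would produce uncountably many. An injective entire function is affine. Hence $\mathcal R=\mathbb C$, and $\pi$ identifies that plane with $\mathcal R$. The restriction of $\pi$ to the other plane is the required $g$, and its graph is $\Delta\cap B_1$. If $f$ is almost injective, $g$ is injective too.

*Part (a).* Write $\pi=g$ or $\pi=e^g$ with $g$ entire. Conjugation induces an antiholomorphic involution of $\mathcal R$ that fixes $\pi(\mathbb R)$ pointwise. Its lift to the universal cover that fixes $g(0)$ fixes $g(\mathbb R)$ pointwise and has the form $w\mapsto a\bar w+b$. So $g(\mathbb R)$ lies on a line, and an affine change makes $g$ real on $\mathbb R$.

If $g$ is not affine, we are done. If it is affine, then $\mathcal R\ne\mathbb C$, since otherwise $h$ would be almost injective. Hence $\pi$ is the exponential of an affine function and is periodic. ∎

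Besides the Phragmén-Lindelöf principle, the last lemma uses two classical theorems.

- Pólya [13]: if $R$ and $g$ are entire, $g$ is transcendental, and $R\circ g$ has finite order, then $R$ has order zero.
- Wiman, see [3, Ch. 3]: if $R$ is entire, nonconstant, and of order less than $1/2$, then $\limsup_{r\to\infty}\min_{|w|=r}|R(w)|=\infty$.

The argument for transcendental $g$ in part (b) adapts the idea of Bohr's covering theorem to a strip.

*Lemma B.3:* Let $g$ be entire, real on $\mathbb R$, and not affine. There is $r_0$, depending only on $g$, such that the following hold whenever $R$ is entire and $F=R\circ g\in\mathcal E$.

(a) If $R$ is bounded on $\mathbb R$, then it is constant.

(b) For real $r$ with $|r|\ge r_0$,
$$\sup_{u\in\mathbb R}|F(u-ir)|\le\sup_{u\in\mathbb R,\ 0\le s\le3}|F(u+isr)|.$$

*Proof:* The order of $F$ is at most two. Thus the order of $R$ is at most $2/d$ if $g$ is a polynomial of degree $d$, and zero if $g$ is transcendental.

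(a) An entire function of order less than one that is bounded on a line is constant. Only $d=2$ remains. After real affine changes, $g(z)=z^2$. Then
$$|R(w)|\le C\exp\big(C|w|(\arg w)^2\big),\qquad|\arg w|\le\pi.$$
Given $\epsilon>0$, choose $\vartheta\in(0,\pi)$ with $C\vartheta^2\le\epsilon\sin\vartheta$. The function $R(w)e^{i\epsilon w}$ has order at most one and is bounded on the rays of arguments $0$, $\vartheta$, and $\pi$. Both sectors between them have opening less than $\pi$. The function is therefore bounded in the upper half-plane, and hence bounded there by $\sup_{\mathbb R}|R|$. Let $\epsilon\to0$, treat the lower half-plane in the same way, and apply Liouville's theorem.

(b) We may assume that $R$ is nonconstant. Passing to $\overline{F(\bar z)}$ if necessary, we may take $r>0$.

If $g$ is a polynomial of odd degree, then $g(\mathbb R)=\mathbb R$, so $R$ is bounded on $\mathbb R$. This case is excluded by (a).

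If the degree $d$ is even, write $g=c\chi^d$ near infinity, with $\chi(z)=z+O(1)$ univalent. Then $g(z)=g(z^*)$, where $z^*=\chi^{-1}(-\chi(z))=-z+O(1)$. For $\operatorname{Im}z=-r$ and large $r$, we have $0\le\operatorname{Im}z^*\le3r$, as required.

Let $g$ be transcendental. Since $F$ is bounded on each horizontal strip, Wiman's theorem shows that the image of the strip under $g$ misses arbitrarily large circles centered at zero. Being connected, the image is bounded. Put $M(r)=\sup_u|g(u+ir)|$. This function is even, log-convex by the three lines theorem, and unbounded. Therefore $M(2r)/M(r)\to\infty$. Choose $r_0$ so that the ratio exceeds $2e^4+1$ for $r\ge r_0$.

Let $b$ exceed the supremum of $|F|$ on the strip $0<\operatorname{Im}z<3r$. Let $\Omega$ be the component of $\{|R|<b\}$ containing the image of that strip. By the maximum principle, $\Omega$ is simply connected.

Suppose that some $w\notin\Omega$ has $|w|\le M(r)$. Schwarz's lemma and Koebe's one-quarter theorem give
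$$r|g'(z)|\le4|g(z)-w|,\qquad r\le\operatorname{Im}z\le2r.$$
Integrating along vertical segments, we find
$$|g(u+2ir)-w|\le e^4|g(u+ir)-w|\le2e^4M(r).$$
This contradicts the choice of $r_0$. So $\Omega$ contains the disc $|w|\le M(r)$, and with it every point $g(u-ir)$. Hence $|F(u-ir)|<b$ for all $u$, which proves (b). ∎
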